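\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\demand}{\bx^{\mathcal D}}
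\newcommand{\spend}{\bb^{\mathcal D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\logit}{logit}

\title{The Optimal Rate of Price Convergence of Proportional Response\\
in Gross Substitutes Fisher Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proportional response is a distributed bidding process. Cheung, Cole and Tao showed that it converges in Fisher markets with strictly concave, strictly increasing gross substitutes utilities and normal goods. Their rate is $\calO(1/T)$ for the KL divergence of the average price, which amounts to a price error of $\calO(1/\sqrt T)$. For the same dynamics and the same markets, we prove that the price error is $\calO(\log T/T)$, both on average and in the last round. Apart from a logarithmic dependence on the smallest initial bid and the smallest equilibrium price, the constant depends only on the numbers of buyers and goods, although it grows very quickly with them. Both rates are optimal, including the logarithm, already for fixed markets with two buyers and two goods. If the equilibrium allocation is strictly positive, the error in the last round is $o(1/T)$.
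\end{abstract}

\section{Introduction}

A competitive equilibrium is a plausible outcome of a market to the extent that traders can find it, using local information, in a reasonable number of rounds. Proportional response (PR) is among the simplest processes by which they might do so. Buyers split their budgets into bids, each good is divided in proportion to the bids on it, and each buyer then revises her bids after seeing only her own bundle.

PR was introduced by \citet{WZ07}. In Fisher markets, \citet{Zhang11}, \citet{BDX11} and \citet{CCT18} obtained convergence rates for linear and constant elasticity of substitution (CES) utilities. The latter two works interpret the dynamics as mirror descent. \citet{CCT25} went beyond homogeneous utilities with the rule that bids on good $j$ in proportion to $x_j\nabla_j u(\bx)$. For strictly concave, strictly increasing gross substitutes (GS) utilities with normal goods, they proved that prices and allocations converge. They also showed that the average $\bar\bp^T$ of the first $T$ price vectors satisfies
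\begin{equation}\label{eq:old}
\KL(\bp^*\,\|\,\bar\bp^T)\le \KL(\bb^*\,\|\,\bb^0)/T,
\end{equation}
where $\bp^*$ and $\bb^*$ are the equilibrium prices and bids, and $\bb^0$ is the vector of initial bids.

The KL divergence is locally quadratic, so \eqref{eq:old} bounds the error of the average price by $\calO(1/\sqrt T)$. It gives no rate for the prices at which trade actually takes place in round $T$. This leaves open how fast the prices converge, in either sense.

\paragraph{Our contributions.} We determine the worst-case dependence on $T$, under the assumptions of \citet{CCT25} and for their update rule.
\begin{enumerate}
\item The price error in round $T$ is $\calO(\log T/T)$, and so is the error of the average price (Theorem~\ref{thm:main}). In KL divergence, both rates are $\calO(\log^2T/T^2)$.
\item If every buyer receives some of every good at equilibrium, the error is $o(1/T)$ in round $T$ and $\calO(1/T)$ for the average (Theorem~\ref{thm:interior}).
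\item In general the logarithm cannot be removed. In one fixed market the average price has error $\Omega(\log T/T)$. In another, the price in round $T$ has error $\Omega(\log T/T)$ for infinitely many $T$ (Theorem~\ref{thm:lower}).
\end{enumerate}
No bounds on elasticities or second derivatives are needed. The utilities and budgets enter Theorem~\ref{thm:main} only through the logarithm of the smallest equilibrium price. However, our constant grows very rapidly with the numbers of buyers and goods, so \eqref{eq:old} remains the better guarantee for the average price over short horizons.

\vspace{0.1in}
The proof has three parts. First, a round of PR can be written as a sequence of \emph{scalings}. Each multiplies a set of bids by a common factor, moving their sum toward its equilibrium value without passing it. Second, scalings toward a fixed target cannot come close to forming a cycle: in logarithmic coordinates, a constant fraction of every closed path must consist of other moves (Lemma~\ref{lem:key}). This bounds the sum of the price errors. Third, up to an error comparable to the speed of the dynamics in an earlier round, PR also consists of scalings toward the bids of that round. Together with the Erd\H{o}s--Szekeres theorem, this shows that the dynamics cannot speed up by more than a constant factor, which gives the bound for the last round.

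\paragraph{Further Related Work.} For CES utilities other than the linear and Leontief extremes, suitable versions of PR converge geometrically \citep{Zhang11,CCT18}. Theorem~\ref{thm:lower} rules this out for the GS class as a whole. \citet{TXZ26} recently extended PR to markets with production and public goods, with rates for CES utilities and convergence for GS utilities. We know of no earlier improvement on \eqref{eq:old} for general GS utilities.

Our decomposition into scalings builds on the proof of the main inequality of \citet{CCT25}, which also adjusts prices along the level sets of a price ratio. Lemma~\ref{lem:cut} below is a variant of a comparison made there. A scaling is a partial step of iterative proportional fitting. For the Sinkhorn algorithm, which alternates full row and column steps, Wang proved rates of $\calO(\log T/T)$ and then $\calO(1/T)$ in the asymptotically scalable case \citep{Wang26a,Wang26b}. In our setting the sets and the step sizes are dictated by the utilities, so we must allow them to be arbitrary.

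Lemma~\ref{lem:key} has Euclidean relatives. Products of projections onto finitely many affine subspaces of $\RR^N$ have bounded orbits \citep{Meshulam96}. For linear subspaces, and relaxation parameters bounded away from $0$ and $2$, the orbits have finite length \citep{GT19}. We need an entropic statement that is uniform over the target, whose entries may have very different magnitudes. Its proof replaces a vector by a bounded one that has the same signs against small integer vectors, an idea due to \citet{FT87}.

\paragraph{Roadmap} Section~\ref{sec:setting} describes the markets. Section~\ref{sec:pr} recalls the dynamics, then states and proves the results.

\paragraph{Notations} Inequalities, $\log$, $\exp$, $\min$, $\max$ and the product $\circ$ act on vectors entrywise. We write $\bz(S)=\sum_{k\in S}z_k$, and $\mathbf 1_S$ is the indicator vector of $S$. With $n$ buyers and $m$ goods, we put $N=nm$ and identify the pairs $(i,j)$ with $[N]$. The pairs with a given $j$ form a \emph{column}. A price vector is viewed as an element of $\RR^N$ by repeating it for each buyer. The letter $C$ denotes constants that depend only on $N$ and may change from line to line.

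\section{Setting of Fisher markets}\label{sec:setting}

There is one unit of each of the $m$ goods. Buyer $i\in[n]$ has a budget $e_i>0$ and a utility function $u_i:\RR^m_{\ge0}\to\RR$. We choose the unit of money so that $\sum_ie_i=1$.

\begin{assumption}\label{as:u}
Each $u_i$ is continuous, strictly concave and strictly increasing, and is differentiable on $\RR^m_{>0}$.
\end{assumption}

\paragraph{Buyer Demand} For $\bp>0$ and $e>0$, let $\demand_i(\bp,e)$ be the unique maximizer of $u_i$ over $\{\bx_i\ge0:\bp\cdot\bx_i\le e\}$. The associated spending vector is $\spend_i(\bp)=\bp\circ\demand_i(\bp,e_i)$. Its entries add up to $e_i$.

\begin{assumption}[Gross substitutes and normal goods]\label{as:gs}
If $\bp\le\bp'$ and $p_j=p'_j$, then $x^{\mathcal D}_{ij}(\bp,e)\le x^{\mathcal D}_{ij}(\bp',e)$. If $e\le e'$, then $\demand_i(\bp,e)\le\demand_i(\bp,e')$.
\end{assumption}

These are the assumptions of \citet{CCT25}, with the regularity needed to define demand and the update rule made explicit.

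\paragraph{Corresponding Price} Following that paper, we associate with a bundle $\bx_i>0$ the price vector
\[
\bq_i(\bx_i)=\frac{e_i\nabla u_i(\bx_i)}{\bx_i\cdot\nabla u_i(\bx_i)}>0 .
\]
The first-order conditions give $\bx_i=\demand_i(\bq_i(\bx_i),e_i)$.

\paragraph{Fisher market equilibrium} An equilibrium consists of prices $\bp^*>0$ and bundles $\bx_i^*=\demand_i(\bp^*,e_i)$ with $\sum_ix^*_{ij}=1$ for every $j$. We fix an equilibrium and write $\bb^*=\bp^*\circ\bx^*$.

\section{Proportional Response Dynamics in Fisher markets}\label{sec:pr}

The dynamics start from bids $\bb^0>0$ with $\sum_jb^0_{ij}=e_i$. For $t\ge0$,
\[
p^t_j=\sum_ib^t_{ij},\qquad x^t_{ij}=\frac{b^t_{ij}}{p^t_j},\qquad
b^{t+1}_{ij}=e_i\,\frac{x^t_{ij}\nabla_ju_i(\bx^t_i)}{\bx_i^t\cdot\nabla u_i(\bx^t_i)} .
\]
For $t\ge1$ put $\bq^t_i=\bq_i(\bx_i^{t-1})$. Then
\begin{equation}\label{eq:pr}
\bb^t=\bq^t\circ\bx^{t-1}=\bp^t\circ\bx^t,\qquad \bb^t_i=\spend_i(\bq_i^t).
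\end{equation}
All bids, prices and allocations lie in $(0,1]$. In particular, $\bb^t\le\bx^t$.

\subsection{Convergence Results}

We measure the price error in round $t$ by
\[
\eps_t=\|\log\bp^t-\log\bp^*\|_1\ \ge\ \|\bp^t-\bp^*\|_1 .
\]
Let $\bar\bp^T=\frac1T\sum_{t<T}\bp^t$, and let $\xi$ be the smallest of the numbers $b^0_{ij}$ and $p^*_j$.

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $N=nm$, such that under Assumptions~\ref{as:u} and~\ref{as:gs}, for every $T\ge1$,
\[
\eps_T\le\frac{C\log(2T/\xi)}{T}\qquad\text{and}\qquad\sum_{t=0}^T\eps_t\le C\log(2T/\xi).
\]
In particular, $\|\bar\bp^T-\bp^*\|_1\le C\log(2T/\xi)/T$.
\end{theorem}

In a fixed market, $\KL(\bp^*\|\bp)=\sum_jp_j^*\log(p_j^*/p_j)$ is $\Theta(\|\bp-\bp^*\|_1^2)$ for probability vectors $\bp$ near $\bp^*$. Hence $\KL(\bp^*\|\bp^T)$ and $\KL(\bp^*\|\bar\bp^T)$ are both $\calO(\log^2T/T^2)$.

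\begin{theorem}\label{thm:interior}
If in addition $\bx^*>0$, then $\sum_t\eps_t<\infty$ and $\eps_T=o(1/T)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Each of the following occurs, for suitable initial bids, in a fixed market with two buyers and two goods that satisfies Assumptions~\ref{as:u} and~\ref{as:gs}:
\begin{enumerate}
\item[(a)] $\|\bar\bp^T-\bp^*\|_1=\Omega(\log T/T)$;
\item[(b)] $\limsup_{T\to\infty}T\eps_T/\log T>0$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:main} derives Theorem~\ref{thm:main} from a lemma on closed paths, which is proved in Section~\ref{sec:key}. Sections~\ref{sec:interior} and~\ref{sec:lower} prove the other two theorems.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\begin{definition}[Scaling]
Let $\bw\in\RR^N_{\ge0}$ and $\bz\in\RR^N_{>0}$. A \emph{scaling toward $\bw$} multiplies the entries of $\bz$ in a nonempty set $S$ by a common positive factor, so that the new value of $\bz(S)$ lies between its old value and $\bw(S)$, endpoints included.
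\end{definition}

We regard a scaling as a continuous motion of $\by=\log\bz$ along a segment. Call a segment in $\RR^N$ \emph{descending for $\bw$} if it has direction $\ba=\pm\mathbf 1_S$ for some $S$, and $\ba\cdot(\exp\by-\bw)<0$ at all its interior points $\by$. Every nontrivial scaling toward $\bw$ traces such a segment. The following lemma is the main tool. It does not refer to markets.

\begin{lemma}\label{lem:key}
For every $\bw\in\RR^N_{\ge0}$, the length of any closed polygonal path in $\RR^N$ is at most $C$ times the total length of its segments that are not descending for $\bw$. The constant $C$ depends only on $N$.
\end{lemma}

Here and below, lengths are measured in the $\ell_1$ norm. Some bids tend to zero exponentially fast, so we also need a version that ignores very small entries.

\begin{corollary}\label{cor:trunc}
Let $\hat\bw\ge0$ have support $H$, with $\hat w_k\ge\eta$ on $H$, and let $0<\phi\le\eta/(4N+4)$. Put $\hat y_k=\log z_k$ for $k\in H$, and $\hat y_k=\log\max(z_k,\phi)$ for $k\notin H$. Suppose $\bz$ follows a closed path made of
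\begin{itemize}
\item $M$ scalings, each toward some $\bw\ge0$ with $\|\bw-\hat\bw\|_1\le\phi$, and
\item finitely many \emph{extra moves}, each of which raises or lowers a single entry.
\end{itemize}
Let $X$ be the length traced by $\hat\by$ during the extra moves, not counting those that lower an entry outside $H$. Then the total length traced by $\hat\by$ is at most $C(X+M\phi/\eta)$.
\end{corollary}

\begin{proof}
We apply Lemma~\ref{lem:key} to $\hat\by$ and $\hat\bw$. When only entries outside $H$ are lowered, $\hat\by$ either rests or descends. When a scaling raises a set $S$ disjoint from $H$, we have $\bz(S)\le\bw(S)\le\phi$, so $\hat\by$ rests.

It remains to consider a scaling of a set $S$ that meets $H$. Then $\bw(S)\ge\eta/2$. At any moment, $\hat\by$ moves along $\pm\mathbf 1_{S'}$, where $S'=\{k\in S:k\in H\text{ or }z_k>\phi\}$. The numbers $\bz(S')-\hat\bw(S')$ and $\bz(S)-\bw(S)$ differ by at most $(N+1)\phi$. So the motion is descending except while
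\[
|\bz(S)/\bw(S)-1|\le2(N+1)\phi/\eta\le1/2 .
\]
This part of the scaling has length at most $4N(N+1)\phi/\eta$.
\end{proof}

The next two lemmas connect scalings with PR. The first is our only use of Assumption~\ref{as:gs}.

\begin{lemma}\label{lem:cut}
Fix a buyer $i$, price vectors $\bq,\bar\bq>0$, and $r\ge1$. Let $S=\{j:q_j>r\bar q_j\}$ and $\bq'=\min(\bq,r\bar\bq)$. Let $\bb,\bar\bb,\bb'$ be her spending vectors at $\bq,\bar\bq,\bq'$. Then $b'_j\le b_j$ for $j\notin S$, and
\[
\bb(S)\le\bb'(S)\le r\,\bar\bb(S).
\]
\end{lemma}

\begin{proof}
We have $\bq'\le\bq$, with equality outside $S$. By GS, $b'_j\le b_j$ outside $S$. The whole budget is spent, so $\bb(S)\le\bb'(S)$. Also $\bq'\le r\bar\bq$, with equality on $S$. For $j\in S$, GS and normality give
\[
x^{\mathcal D}_{ij}(\bq',e_i)\le x^{\mathcal D}_{ij}(r\bar\bq,e_i)=x^{\mathcal D}_{ij}(\bar\bq,e_i/r)\le x^{\mathcal D}_{ij}(\bar\bq,e_i).
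\]
Multiply by $q'_j=r\bar q_j$ and sum over $S$.
\end{proof}

\begin{lemma}\label{lem:scal}
\begin{enumerate}
\item[(i)] Let $\bar\bq_i>0$ and $\bw_i=\spend_i(\bar\bq_i)$ for each buyer $i$. For $t\ge1$, at most $N$ scalings toward $\bw$ take $\bar\bq\circ\bx^{t-1}$ to $\bb^t$.
\item[(ii)] Let $\bw\ge0$ have column sums $\bar\bp>0$. For $t\ge0$, one scaling of each column toward $\bw$ takes $\bb^t$ to $\bar\bp\circ\bx^t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (ii), multiply column $j$ by $\bar p_j/p_j^t$.

For (i), treat one buyer at a time and omit the index $i$. Put $v_j=\log(q^t_j/\bar q_j)$. By \eqref{eq:pr}, we start from $z_j=b^t_j\exp(-v_j)$. Let a parameter $\lambda$ decrease from $\infty$ to $0$, and set $z_j=b^t_j\exp(-\min(v_j,\lambda))$ for the goods with $v_j>0$. At parameter $\lambda$, this raises the set $S=\{j:v_j>\lambda\}$ uniformly, and Lemma~\ref{lem:cut} gives
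\[
\bz(S)=\exp(-\lambda)\,\bb^t(S)\le\bw(S).
\]
Next do the same with $z_j=b^t_j\exp(\min(-v_j,\lambda))$ for the goods with $v_j<0$. This lowers $S=\{j:v_j<-\lambda\}$. Lemma~\ref{lem:cut}, with the two price vectors exchanged, gives $\bz(S)=\exp(\lambda)\,\bb^t(S)\ge\bw(S)$. In total there is one scaling for each distinct nonzero value of $v_j$.
\end{proof}

For $t\ge1$ and $\mu\ge0$, define the \emph{activity} of round $t$ above the level $\mu$ by
\[
A_t(\mu)=\eps_t+\big\|\log\max(\bx^t,\mu)-\log\max(\bx^{t-1},\mu)\big\|_1 .
\]
It is nonincreasing in $\mu$. Fix the horizon $T$ and put $J=2^{2^N}$. We first bound the total activity.

\begin{lemma}\label{lem:total}
There are a number $0<\theta\le\xi/(8NT)$ and a set $H^*\subseteq[N]$ such that, with $\mu_k=\theta^{1+2N(J-k)}$ for $0\le k\le J$:
\begin{enumerate}
\item[(i)] $b^*_{ij}\le\theta^4\mu_0$ for $(i,j)\notin H^*$;
\item[(ii)] for $0\le t\le T$, we have $x^t_{ij}\ge\theta$ for all $(i,j)\in H^*$, and $p^t_j\ge\theta$ for all $j$;
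\item[(iii)] $\eps_0+\sum_{t=1}^TA_t(\mu_0)\le C\log(2T/\xi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P\ge3$ be a number, depending only on $N$, to be fixed below. Put $\gamma_0=\xi/(8NT)$. Of the $N+1$ disjoint open intervals $(\gamma_0^{P^{l+1}},\gamma_0^{P^l})$, $0\le l\le N$, one contains no entry of $\bb^*$. Call it $(\gamma^P,\gamma)$, and let $H^*=\{(i,j):b^*_{ij}\ge\gamma\}$. Every column meets $H^*$, because $p^*_j/n\ge\gamma$.

By Lemma~\ref{lem:scal}, the path
\begin{equation}\label{eq:path}
\bb^0\to\bp^*\circ\bx^0\to\bb^1\to\bp^*\circ\bx^1\to\dots\to\bb^T\to\bp^*\circ\bx^T
\end{equation}
consists of scalings toward $\bb^*$. To close it, first scale each entry in $H^*$ individually to its value in $\bb^*$. Then take every entry to its value in $\bb^0$ by an extra move.

Apply Corollary~\ref{cor:trunc} with $\hat\bw=\bb^*\circ\mathbf 1_{H^*}$, $\eta=\gamma$, and any $\phi\in[N\gamma^P,\gamma^2]$. Here $M\le4NT$, so $M\phi/\eta\le1$. Also $X\le N\log(1/\phi)$. Thus $\hat\by$ traces a length of at most $C_0\log(1/\phi)$, where $C_0$ depends on $N$ but not on $P$.

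First take $\phi=\gamma^2$. Since $\bb^0\ge\gamma$, we get $b^t_{ij}\ge\gamma^{2C_0+1}$ on $H^*$ for all $t\le T$. Define $\theta=\gamma^{2C_0+1}$ and $P=(2C_0+1)(2NJ+5)$. Then (ii) holds, and so does (i), since $\gamma^P=\theta^4\mu_0$.

Now take $\phi=N\gamma^P$. Every column meets $H^*$, so $\hat\by$ travels at least $\eps_t$ between $\bb^t$ and $\bp^*\circ\bx^t$. As $\phi\le p^*_j\mu_0$ for all $j$, it travels at least $A_t(\mu_0)-\eps_t$ between $\bp^*\circ\bx^{t-1}$ and $\bp^*\circ\bx^t$. The sum in (iii) is therefore at most $2C_0\log(1/\phi)\le2C_0P^{N+1}\log(8NT/\xi)$.
\end{proof}

Next we use the bids of an earlier round $s$ as the target.

\begin{lemma}\label{lem:compare}
Let $0\le k<J$ and $1\le s\le t'<t''\le T$. Suppose that each entry of $\bx^{t'}$ lies between the corresponding entries of $\bx^s$ and $\bx^{t''}$, endpoints included. Then, for a constant $C_1\ge1$ depending only on $N$,
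\[
\frac1{t''-t'}\sum_{t=t'+1}^{t''}A_t(\mu_{k+1})\le C_1\big(A_s(\mu_k)+\theta\big).
\]
\end{lemma}

\begin{proof}
Write $A=A_s(\mu_k)$. Choose $\eta\in\{\mu_{k+1}\theta^{2l}:0\le l\le N\}$ so that no entry of $\bb^s$ lies in $(\theta^2\eta,\eta)$. Note that $\mu_k\le\eta\le\mu_{k+1}\le\theta$. Put
\[
H=\{(i,j):b^s_{ij}\ge\eta\},\qquad\hat\bw=\bb^s\circ\mathbf 1_H,\qquad\phi=\theta\eta .
\]
Then $\|\bb^s-\hat\bw\|_1\le N\theta^2\eta\le\phi/8$.

We first cap the corresponding prices of round $s$. Let $r=\max\{1,\max_{(i,j)\in H^*}q^s_{ij}/p^*_j\}$. By \eqref{eq:pr}, $q^s_{ij}=p^s_jx^s_{ij}/x^{s-1}_{ij}$, so Lemma~\ref{lem:total}(ii) gives $\log r\le A$ and $r\le\theta^{-2}$. Define
\[
\bar\bq=\min(\bq^s,r\bp^*),\qquad\bar\bw_i=\spend_i(\bar\bq_i),\qquad S=\{(i,j):q^s_{ij}>rp^*_j\}.
\]
The set $S$ is disjoint from $H^*$. By Lemmas~\ref{lem:cut} and~\ref{lem:total}(i),
\[
\bb^s(S)\le\bar\bw(S)\le r\,\bb^*(S)\le N\theta^2\mu_0\le\phi/8 .
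\]
Hence $S$ is also disjoint from $H$. Moreover, $\bar\bw\le\bb^s$ outside $S$ and the two vectors have the same sum, so $\|\bar\bw-\bb^s\|_1\le2\bar\bw(S)\le\phi/4$. Thus both $\bb^s$ and $\bar\bw$ are within $\phi$ of $\hat\bw$.

For all $(i,j)$ we have $\log(\bar q_{ij}/p^s_j)\le\log r+\eps_s\le2A$. On $H$ we also have
\[
\log(\bar q_{ij}/p^s_j)=\log(x^s_{ij}/x^{s-1}_{ij})\ge-A,
\]
because $x^s_{ij}\ge\eta\ge\mu_k$ there.

For $t=t'+1,\dots,t''$, follow the path
\begin{equation}\label{eq:round}
\bp^s\circ\bx^{t-1}\to\bar\bq\circ\bx^{t-1}\to\bb^t\to\bp^s\circ\bx^t .
\end{equation}
The first arrow consists of extra moves, which contribute at most $2NA$ to $X$. By Lemma~\ref{lem:scal}, the second consists of scalings toward $\bar\bw$, and the third of scalings toward $\bb^s$. Finally, return from $\bp^s\circ\bx^{t''}$ to $\bp^s\circ\bx^{t'}$ one entry at a time. By the hypothesis on $\bx^{t'}$, these last moves are scalings toward $\bb^s=\bp^s\circ\bx^s$. We have a closed path with $M\le3N(t''-t')$. By Corollary~\ref{cor:trunc}, $\hat\by$ traces a length of at most $C(t''-t')(A+\theta)$.

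Let $L_t$ be the part of this length traced during \eqref{eq:round}. Since $\phi\le p^s_j\mu_{k+1}$ for all $j$, we have $L_t\ge A_t(\mu_{k+1})-\eps_t$. During the third arrow each column has sum at least $\theta$, so its largest entry stays above $\phi$. Hence $L_t\ge\|\log\bp^t-\log\bp^s\|_1\ge\eps_t-\eps_s$. Therefore $A_t(\mu_{k+1})\le2L_t+A$, and we sum over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound on $\sum_t\eps_t$ follows from Lemma~\ref{lem:total}(iii). Put
\[
a=\theta+\min_{1\le t\le T}A_t(\mu_0),
\]
so that $a\le C\log(2T/\xi)/T$. For $0\le k\le J$, let $t_k$ be the last round $t\in[1,T]$ with $A_t(\mu_k)\le(2C_1)^ka$. These rounds exist, and $t_0\le\dots\le t_J$. It suffices to show that $t_J=T$, for then $\eps_T\le(2C_1)^Ja$.

Suppose that $t_J<T$. For $k<J$ and $s=t_k$, the right-hand side in Lemma~\ref{lem:compare} is at most $(2C_1)^{k+1}a$. The hypothesis of that lemma holds trivially for $t'=s$ and $t''=s+1$. This gives $t_{k+1}>t_k$.

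By the theorem of \citet{ES35}, every sequence of $l^2+1$ real numbers has a weakly monotone subsequence with $l+1$ terms. Apply it to the $2^{2^N}+1$ vectors $\bx^{t_0},\dots,\bx^{t_J}$, once for each of the $N$ coordinates. We obtain $k<k'<k''$ such that $\bx^{t_k},\bx^{t_{k'}},\bx^{t_{k''}}$ is monotone in every coordinate. By Lemma~\ref{lem:compare}, some round $t\in(t_{k'},t_{k''}]$ satisfies
\[
A_t(\mu_{k'})\le A_t(\mu_{k+1})\le(2C_1)^{k+1}a\le(2C_1)^{k'}a .
\]
This contradicts the choice of $t_{k'}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:key}

The notation of this subsection is independent of the market. Write $\bz=\exp\by$. A descending segment decreases the function $\sum_k(z_k-w_ky_k)$, whose gradient is $\bz-\bw$, but it may do so arbitrarily slowly. For each scale $\sigma>0$ we will construct a function whose gradient is, up to a small error, a vector $\bh^\sigma$ of size $\calO(\sigma)$. This vector agrees with $\bz-\bw$ along every direction $\mathbf 1_S$ in which the slope is small compared with $\sigma$. Integrating against $d\sigma/\sigma^2$ then gives a uniform rate of decrease.

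Let $\Lambda$ be sufficiently large in terms of $N$, and define
\[
\tau_0=1,\qquad\tau_{\ell+1}=\Lambda\tau_\ell^2,\qquad\Gamma_\kappa=\tau_{2^N\kappa}.
\]
The letter $K$ denotes positive constants that depend only on $N$ and \emph{not} on $\Lambda$. Put $B_N=1$ and $B_{k-1}=2B_k^2$. Let $\calV_k$ be the set of integer vectors supported on $[k]$ with entries at most $B_k$ in absolute value. Let $\calV\supseteq\bigcup_k\calV_k$ be the set of all vectors in $\mathbb Z^N$ with entries at most $B_0$ in absolute value.

\paragraph{Step 1: Rounding the target.} For $\sigma>0$ and an integer $r\ge0$, let
\[
W_r=\operatorname{span}\{\bv\in\calV:|\bv\cdot\bw|\le\sigma\Gamma_{(N+1)r}\}.
\]
Let $r=r(\sigma)\le N$ be the least integer with $\dim W_{r+1}\le r$. Minimality gives $\dim W_r\ge r$, so $W_r=W_{r+1}$ has dimension $r$. The function $r(\sigma)$ is nondecreasing. Its value determines the space $W_r$, because all these spaces, for all $\sigma$, belong to one chain.

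Let $\bom$ be the orthogonal projection of $\bw$ onto $W_r$, and let $\bw'=\bw-\bom$. The space $W_r$ has a basis in the finite set $\calV$ whose members satisfy $|\bv\cdot\bom|\le\sigma\Gamma_{(N+1)r}$. Hence
\begin{equation}\label{eq:omega}
\|\bom\|_\infty\le K\sigma\Gamma_{(N+1)r}.
\end{equation}
According as $\bv\in\calV$ does or does not lie in $W_r=W_{r+1}$, we get
\begin{equation}\label{eq:gap}
\bv\cdot\bw'=0\qquad\text{or}\qquad|\bv\cdot\bw'|\ge\sigma\Gamma_{(N+1)(r+1)}/2 .
\end{equation}
Define
\[
G_\sigma(\by)=-\bom\cdot\by+\min_{D\subseteq[N]}\big(\bz(D)-\sigma\Gamma_{(N+1)r+|D|}\big).
\]

\paragraph{Step 2: Small coordinates.} Parametrize the path by length, and cut it into pieces of length $1$ and possibly one shorter piece. Until Step~5 we consider a single piece. Let $\boldsymbol\beta$ be the value of $\bz$ at its start, so that $\beta_k/3\le z_k\le3\beta_k$ throughout the piece. Step~1 does not depend on the order of the coordinates, so we may assume $\beta_1\le\dots\le\beta_N$.

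At $\bz=\boldsymbol\beta$, the minimum in $G_\sigma$ is attained by a set $D=[d]$. Take the least such $d=d(\sigma)\ge0$, keep it fixed along the piece, and put $\kappa=(N+1)r+d$. For fixed $r$, the number $d$ is nondecreasing in $\sigma$. So $\kappa$ is nondecreasing in $\sigma$, and it determines $r$ and $d$. Comparing $D$ with $\emptyset$ and with $[d+1]$ gives
\begin{equation}\label{eq:small}
\boldsymbol\beta(D)\le\sigma\Gamma_\kappa,\qquad\text{and}\qquad\beta_{d+1}\ge\sigma\Gamma_{\kappa+1}/2\quad\text{if }d<N .
\end{equation}

\paragraph{Step 3: The remaining coordinates.} A \emph{system} $F$ consists of a set $I\subseteq\{d+1,\dots,N\}$ and, for each $k\in I$, a vector $\bv^k\in\calV_k$ with $v^k_k\ne0$. A \emph{solution} of $F$ is a vector $\bze\in\RR^N$ that vanishes on $D$ and satisfies $\bv^k\cdot(\bze-\bw')=0$ for all $k\in I$. The equations are triangular, so solutions exist. Define
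\begin{gather*}
Q_F(\bz)=\min_{\bze\text{ solves }F}\ \sum_{k>d}\frac{(z_k-\zeta_k)^2}{2z_k},\\
\ell(I)=2^N\kappa+\sum_{k\in I}2^{N-k},\qquad R(I)=\sum_{k\in I}\frac{\tau^2_{\ell(I\cap[k])}}{\beta_k}.
\end{gather*}
Note that $\Gamma_\kappa\le\tau_{\ell(I)}$ and $\tau_{\ell(I)+1}\le\Gamma_{\kappa+1}$.

Suppose $\ell(I')>\ell(I)$. The least element $k$ of the symmetric difference of $I$ and $I'$ lies in $I'$, and $\ell(I'\cap[k])\ge\ell(I)+1$. The terms of $R(I)$ and $R(I')$ with index below $k$ agree. Therefore
\begin{equation}\label{eq:reward}
R(I')-R(I)\ge\frac{\tau^2_{\ell(I)+1}-N\tau_{\ell(I)}^2}{\beta_k}\ge\frac{\tau^2_{\ell(I)+1}}{2\beta_k}.
\end{equation}

Let $R_\sigma=\max_IR(I)$. If $d=N$, then $R_\sigma=0$. Otherwise $R_\sigma\le N\Gamma_{\kappa+1}/(\Lambda\beta_{d+1})$, while $\sigma\le2\beta_{d+1}/\Gamma_{\kappa+1}$ by \eqref{eq:small}. There are at most $(N+1)^2$ values of $\kappa$, so
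\begin{equation}\label{eq:tiny}
\int_0^\infty R_\sigma\,d\sigma\le\frac{2N(N+1)^2}{\Lambda}\le\frac12 .
\end{equation}

Now define
\[
E_\sigma(\by)=\min_F\big(Q_F(\bz)-\sigma^2R(I)\big).
\]
The empty system has value $0$. Hence $-\sigma^2R_\sigma\le E_\sigma\le0$, and any minimizer has $Q_F\le\sigma^2R_\sigma$. Choose a minimizer $F$, breaking ties by a fixed order on the finitely many systems. Let $\bze$ be the solution attaining $Q_F$. Call $\ell=\ell(I)$ the \emph{level} of $\sigma$ at $\by$, and put
\[
\bh^\sigma=\bz-\bze-\bom .
\]
Fix $\by$. While $\kappa$ is constant, the value $R(I)$ of the minimizer is nondecreasing in $\sigma$, and by \eqref{eq:reward} so is $\ell$. Thus the level is nondecreasing on all of $(0,\infty)$. It determines $\kappa$ and $I$, and hence also $F$. So $(0,\infty)$ splits into at most $2^N(N+1)^2$ intervals, one for each level that occurs, and $\bh^\sigma$ is constant on each.

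\begin{claim}\label{cl:h}
If $\sigma$ has level $\ell$ at $\by$, then:
\begin{enumerate}
\item[(i)] $\|\bh^\sigma\|_1\le K\sigma\tau_\ell$;
\item[(ii)] for each $\ba=\pm\mathbf 1_S$, either $\ba\cdot\bh^\sigma=\ba\cdot(\bz-\bw)$ or $|\ba\cdot(\bz-\bw)|\ge\sigma\tau_{\ell+1}/K$.
\end{enumerate}
\end{claim}

\begin{proof}
(i) By \eqref{eq:omega} and \eqref{eq:small}, we need only bound $z_k-\zeta_k$ for $k>d$. Let $F'$ consist of the equations of $F$ with index below $k$, and let $\bze'$ attain $Q_{F'}$. These equations do not involve coordinate $k$, so $\zeta'_k=z_k$. Since $\bze$ also solves $F'$, the Pythagorean theorem and the optimality of $F$ give
\[
\frac{(z_k-\zeta_k)^2}{2z_k}\le\sum_{l>d}\frac{(\zeta'_l-\zeta_l)^2}{2z_l}=Q_F-Q_{F'}\le\sigma^2\big(R(I)-R(I\cap[k-1])\big)\le\frac{N\sigma^2\tau_\ell^2}{\beta_k}.
\]
As $z_k\le3\beta_k$, part (i) follows.

(ii) We have $\ba\cdot(\bz-\bw)=\ba\cdot\bh^\sigma+\ba\cdot(\bze-\bw')$. Suppose the last term is nonzero. By (i), and since $\Lambda$ is large, it suffices to show that this term is at least $\sigma\tau_{\ell+1}/K$ in absolute value.

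Start with $\bv=\ba\in\calV_N$ and go through $k=N,N-1,\dots,d+1$. If $v_k=0$, do nothing. If $v_k\ne0$ and $k\in I$, replace $\bv$ by $v^k_k\bv-v_k\bv^k$. In both cases we now have $\bv\in\calV_{k-1}$. If $v_k\ne0$ and $k\notin I$, stop. At the end,
\[
\rho:=\bv\cdot(\bze-\bw')=c\,\ba\cdot(\bze-\bw')
\]
for an integer $c$ with $1\le|c|\le K$. In particular $\rho\ne0$, and it remains to bound $|\rho|$ from below.

If we never stopped, then $\bv$ is supported on $D$, so $\rho=-\bv\cdot\bw'$. By \eqref{eq:gap}, $|\rho|\ge\sigma\Gamma_{\kappa+1}/2\ge\sigma\tau_{\ell+1}/2$.

If we stopped at $k$, add $\bv^k=\bv$ to $F$ to get a system $F'$. By forward substitution, $F'$ has a solution $\bze+\boldsymbol\Delta$, where $\boldsymbol\Delta$ is supported on $\{k,\dots,N\}$ and $\|\boldsymbol\Delta\|_\infty\le K|\rho|$. This vector also solves $F$. By \eqref{eq:reward}, the optimality of $F$, and the Pythagorean theorem,
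\[
\frac{\sigma^2\tau_{\ell+1}^2}{2\beta_k}\le Q_{F'}-Q_F\le\sum_{l\ge k}\frac{\Delta_l^2}{2z_l}\le\frac{K\rho^2}{\beta_k}.
\]
Again $|\rho|\ge\sigma\tau_{\ell+1}/K$.
\end{proof}

\paragraph{Step 4: Integrating over the scales.} Fix $\by$, and let $\sigma_0$ be the left endpoint of the interval of level $\ell$. By Claim~\ref{cl:h}(i), the constant value of $\bh^\sigma$ on this interval has norm at most $K\sigma_0\tau_\ell$. In particular, $\bh^\sigma=0$ on the first interval. It also follows that the levels up to $\ell$ together contribute at most $K\tau_\ell$ to $\int\|\bh^\sigma\|_1\,d\sigma/\sigma^2$. So this integral is bounded by a constant $C$, and we may define
\[
\bn(\by)=\int_0^\infty\bh^\sigma\,\frac{d\sigma}{\sigma^2}.
\]

Suppose that $\ba=\pm\mathbf 1_S$ has slope $g=\ba\cdot(\bz-\bw)<0$. Let $\ell$ be the highest level at which $\ba\cdot\bh^\sigma\ne g$. There is such a level, since $\bh^\sigma=0$ for small $\sigma$. By Claim~\ref{cl:h}(ii), its interval has a finite right endpoint $\sigma_1$, and $|g|\ge\sigma_1\tau_{\ell+1}/K$. Hence, for $\Lambda$ large,
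\[
\ba\cdot\bn(\by)\le K\tau_\ell+\frac g{\sigma_1}\le K\tau_\ell-\frac{\tau_{\ell+1}}K\le-2N .
\]
The velocity $\dot\by$ has $\ell_1$ norm $1$. We conclude that
\begin{equation}\label{eq:rate}
\bn\cdot\dot\by\le-2\ \text{ inside descending segments},\qquad\bn\cdot\dot\by\le C\ \text{ on all segments}.
\end{equation}

\paragraph{Step 5: Summing around the path.} Fix $\sigma$ and a piece, and consider
\[
\Psi_\sigma(\by)=-\bom\cdot\by+\bz(D)-\sigma\Gamma_\kappa+E_\sigma(\by).
\]
This is a minimum of finitely many smooth functions. So it is absolutely continuous along the piece, and almost everywhere its derivative equals that of the function selected by $F$. For $k>d$, the envelope theorem gives
\[
\frac{\partial Q_F}{\partial y_k}=(z_k-\zeta_k)-\frac{(z_k-\zeta_k)^2}{2z_k}.
\]
The derivative of $\Psi_\sigma$ along the piece is therefore at most $\bh^\sigma\cdot\dot\by+Q_F\le\bh^\sigma\cdot\dot\by+\sigma^2R_\sigma$, almost everywhere.

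We have $G_\sigma\le\Psi_\sigma-E_\sigma$, with equality at the start of the piece. Also $-\sigma^2R_\sigma\le E_\sigma\le0$. So the increment of $G_\sigma$ over the piece is at most
\[
\int_{\text{piece}}\bh^\sigma\cdot d\by+2\sigma^2R_\sigma .
\]
The function $G_\sigma$ is the same for all pieces and the path is closed, so these increments add up to zero.

Sum over the pieces and integrate against $d\sigma/\sigma^2$. Fubini's theorem applies by Step~4. Let $L$ be the length of the descending segments and $L'$ that of the others. There are at most $L+L'+1$ pieces, so \eqref{eq:tiny} and \eqref{eq:rate} give
\[
0\le-2L+CL'+(L+L'+1).
\]
Thus $L\le(C+1)L'+1$. To remove the additive $1$, apply this to the path traversed $k$ times, divide by $k$, and let $k\to\infty$. This proves Lemma~\ref{lem:key}.\qed

\subsection{Proof of Theorem~\ref{thm:interior}}\label{sec:interior}

When $\bb^*>0$ no truncation is needed, and we apply Lemma~\ref{lem:key} directly to $\log\bz$. Close the path \eqref{eq:path} by scaling each entry to its value in $\bb^*$ and then moving straight to $\bb^0$. Only the last segment can fail to be descending. Letting $T\to\infty$, we obtain
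\[
\sum_{t\ge1}A_t(0)\le C\|\log\bb^*-\log\bb^0\|_1<\infty .
\]

Next, Lemma~\ref{lem:compare} holds with $\theta$, $\mu_k$ and $\mu_{k+1}$ all replaced by $0$. Indeed, take $\bar\bq=\bq^s$ in \eqref{eq:round}. Every scaling is then toward $\bb^s$, and the extra moves have length $\|\log\bx^s-\log\bx^{s-1}\|_1\le A_s(0)$ per round. As before, $A_t(0)\le2L_t+A_s(0)$.

The argument that concludes Section~\ref{sec:main} now gives $A_T(0)\le C\min_{1\le t\le T}A_t(0)$ for every $T$. Hence $T\eps_T\le2C\sum_{t\ge T/2}A_t(0)\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Let $n=m=2$, $e_1=e_2=1/2$, and
\[
u_i(\bx_i)=\log\Big(1+x_{ii}+\int_0^{x_{i,3-i}}\exp(-g_i(v))\,dv\Big).
\]
Here $g_i:\RR_{\ge0}\to\RR_{\ge0}$ is continuous and strictly increasing, and $v\exp(-g_i(v))$ is nondecreasing. The integral is strictly concave in its upper limit, and the logarithm is strictly concave, so Assumption~\ref{as:u} holds.

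To check Assumption~\ref{as:gs}, let good $i$ have price $p$ and the other good have price $p'$. Let $\chi$ solve $\exp(-g_i(\chi))=p'/p$. If there is no solution, put $\chi=0$ when the ratio is too large and $\chi=\infty$ when it is too small. With budget $e$, buyer $i$ demands $\min(\chi,e/p')$ of the other good and $\max(e-p'\chi,0)/p$ of good $i$. Both amounts are nondecreasing in $e$, and the first is nondecreasing in $p$. The second is nondecreasing in $p'$, because $\chi$ is nonincreasing in $p'$ and $p'\chi=p\chi\exp(-g_i(\chi))$ whenever $\chi$ is finite.

The prices $\bp^*=(1/2,1/2)$, with buyer $i$ receiving all of good $i$, form an equilibrium. Put $\alpha_t=2b^t_{12}$, $\beta_t=2b^t_{21}$ and $\pi_t=\log(p^t_2/p^t_1)$. Then
\[
p^t_2=\frac{1+\alpha_t-\beta_t}2,\qquad x^t_{12}=\frac{\alpha_t}{1+\alpha_t-\beta_t},\qquad x^t_{21}=\frac{\beta_t}{1-\alpha_t+\beta_t}.
\]
With $\logit v=\log\frac v{1-v}$, the dynamics read
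\begin{equation}\label{eq:two}
\logit\alpha_{t+1}=\logit\alpha_t-\pi_t-g_1(x^t_{12}),\qquad
\logit\beta_{t+1}=\logit\beta_t+\pi_t-g_2(x^t_{21}).
\end{equation}
In both parts we start from $\alpha_0=\beta_0=1/10$.

\paragraph{Part (a).} Take $g_1(v)=\log(1+v)$ and $g_2(v)=\log(2+2v)$. In one round, the odds $\alpha/(1-\alpha)$ and $\beta/(1-\beta)$ are multiplied by
\[
\frac{1-\alpha+\beta}{1+2\alpha-\beta}\qquad\text{and}\qquad\frac{1+\alpha-\beta}{2(1-\alpha+2\beta)},
\]
respectively. Suppose $\beta\le\alpha\le1/10$. Then the first factor is at most $1$ and at least $(1-\alpha)/(1+2\alpha)\ge3/4$, while the second is at most $11/18$. So the condition $\beta\le\alpha\le1/10$ persists, and $\sum_t\beta_t<\infty$. The lower bound on the first factor also gives $1/\alpha_{t+1}\le1/\alpha_t+3$. Hence $\alpha_t\ge1/(3t+10)$, and
\[
\bar p^T_2-\frac12\ge\frac{\log T}{6T}-\calO(1/T).
\]

\paragraph{Part (b).} Let $c_1=1/100$ and $c_{k+1}=\exp(-1/c_k^2)$. Let $g(0)=0$, and let $g$ interpolate linearly between the values
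\[
g(c_k)=c_k,\qquad g(c_k/2)=2c_{k+1}\qquad(k\ge1).
\]
For $v\ge c_1$ let $g(v)=c_1(1+\log(v/c_1))$. Then $g$ is continuous and strictly increasing, and $vg'(v)\le2c_1$ away from the breakpoints. So we may take $g_1=g$ and $g_2=3g$.

Let $s_t=(\logit\alpha_t+\logit\beta_t)/2$. By \eqref{eq:two},
\[
0<s_t-s_{t+1}=\tfrac12\big(g(x^t_{12})+3g(x^t_{21})\big)\le2g(1).
\]
We have $s_t\to-\infty$. Otherwise these decrements would tend to $0$, which forces $\alpha_t,\beta_t\to0$ and hence $s_t\to-\infty$ after all. By Theorem~\ref{thm:main}, $|\alpha_t-\beta_t|=\calO(\log t/t)$.

Fix a large $k$, and write $c=c_{k+1}$ and $\lambda=\log(1/c)=c_k^{-2}$. The asymptotic notation below refers to $k\to\infty$. Let $t_0,t_1,t_2$ be the first rounds in which $s_t$ is at most $-\lambda/3$, $-\lambda/2$ and $-2\lambda/3$, respectively.

The decrements are bounded, so $t_0=\Omega(\lambda)$. For $t\ge t_0$ we therefore have $|\alpha_t-\beta_t|=\calO(\log\lambda/\lambda)=o(c_k)$. Also $\min(\alpha_t,\beta_t)\le c^{1/3}=o(c_k)$. Thus $x^t_{12},x^t_{21}\le c_k/2$, and the decrements are at most $4c$ from round $t_0$ on. It follows that $t_1$ and $t_2-t_1$ are both $\Omega(\lambda/c)$.

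For $t\le t_2$ we have $\max(\alpha_t,\beta_t)=\Omega(c^{2/3})$. So one of $x^t_{12},x^t_{21}$ is at least $c$, and the decrement is at least $c/2$. Hence $t_2=\calO(\lambda/c)$.

Consequently, every $t\in[t_1,t_2]$ satisfies $\log t/t=\Theta(c)$. For these rounds $|\alpha_t-\beta_t|=\calO(c)=o(c^{2/3})$. This implies that $\logit\alpha_t-\logit\beta_t=o(1)$, and that both $x^t_{12}$ and $x^t_{21}$ lie in $[c,c_k/2]$, where $c\le g\le2c$. By \eqref{eq:two}, the difference $\logit\alpha_t-\logit\beta_t$ changes in round $t$ by
\[
3g(x^t_{21})-g(x^t_{12})-2\pi_t\ge c-2\pi_t .
\]
Summing over $t_1\le t<t_2$ shows that $\pi_t\ge c/3$ in one of these rounds. In that round $\eps_t\ge\pi_t=\Omega(\log t/t)$. Letting $k\to\infty$ proves (b).\qed

\section{Conclusion}

In Fisher markets with strictly concave, strictly increasing GS utilities and normal goods, the worst-case price error of PR for fixed numbers of buyers and goods has order $\log T/T$. This holds for the average price and for the price in the last round.

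The constant supplied by Lemma~\ref{lem:key} is enormous, and it would be valuable to know whether Theorem~\ref{thm:main} holds with a constant polynomial in $n$ and $m$. We have not bounded the distance of the allocations from equilibrium. Nor have we treated the lazy dynamics in exchange markets, where the budgets change from round to round and the decomposition into scalings does not apply directly.

\end{document}
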